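# The Length of a Trial in Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Barto, Bradtke, and Singh extended the convergence theorem for Korf's LRTA* algorithm to stochastic problems. Their algorithm, real-time dynamic programming (DP), requires only that the initial cost estimates not be too high. LRTA* also reaches a goal quickly, and we show that this guarantee does not extend. Consider undiscounted problems with $n$ non-goal states, immediate costs at least one, optimal costs at most $C$, and nonnegative, non-overestimating initial estimates. When only the current state is backed up, we prove that the worst-case expected length of a single trial is $C^{\Theta(n)}$, provided $C$ exceeds a fixed polynomial in $n$. A trial can therefore last $2^{\Omega(n\log n)}$ steps although all optimal costs are polynomial in $n$ and every initial estimate is accurate to one percent. The lower bound holds with high probability and for every way of breaking ties. It uses inconsistent initial estimates and actions that differ in their probabilities of leaving the state unchanged. If either feature is absent, the expected length is at most $2nC$.

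## 1 Introduction

A controller using real-time DP repeatedly backs up the estimated cost of its current state and takes an action that looks best according to its estimates. Barto, Bradtke, and Singh [1, 2] studied this algorithm in stochastic optimal path problems. Their Trial-Based Real-Time DP Theorem concerns its convergence over repeated trials. It assumes that the goal can be reached, that immediate costs are positive, and that the initial estimates vanish at the goal and overestimate nowhere. The theorem generalizes Korf's [11] result for LRTA*, but it gives no bound on how long a trial takes.

It is natural to expect a bound polynomial in the number of states and the largest optimal cost. Such bounds are known for LRTA*, and the reason for them seems general. A controller that wanders must keep raising its estimates, and it cannot raise them beyond their true values.

In this article we show that no such bound follows from the hypotheses of the theorem. We construct problems in which the first trial is exponentially long, and we prove an upper bound that matches up to a constant factor in the exponent. The construction applies to the simplest form of the algorithm, with one backup per step and no lookahead. Nobody selects an unfavorable order of backups: the controller generates the order by its own greedy choices.

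The cause is that a state can be its own successor. When an action may fail and leave the state unchanged, a backup retains part of the state's old error. We show how to arrange such actions so that errors are copied as fast as the controller corrects them.

Section 2 reviews earlier work, and Section 3 defines the problem and the algorithm. Section 4 gives the upper bounds. Section 5 states the lower bound and describes the construction. Section 6 discusses consequences and open problems. The proofs are in the appendices.

## 2 Background

Ishida and Korf [8] obtained an $O(n^2)$ bound on the moves of LRTA* in deterministic unit-cost problems in which every action changes the state. Koenig and Simmons [9] proved tight polynomial bounds for related algorithms; see ref. [5] for a review. These analyses charge the controller's moves to increases in the sum of its estimates. Our polynomial bound in Section 4 is an adaptation of their argument.

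The finite-time results we know for stochastic problems rely on estimates that move in one direction. Bonet and Geffner [4] bounded the number of trials of a labeled version of real-time DP, assuming a consistent initial function. Strehl, Li, and Littman [13] analyzed a modified algorithm for discounted problems that accepts only sufficiently large corrections in one direction. Efroni et al. [6, 7] proved polynomial regret bounds for finite-horizon problems. There the estimates are monotone, and no state follows itself because time is part of the state. None of these results covers all the initial functions allowed in ref. [1].

Exponential behavior is known for neighboring algorithms. Martelli [12] showed that inconsistent heuristics can make A* perform exponentially many expansions, using exponentially large costs. Asynchronous shortest-path computations can require exponentially many updates under an adversarial schedule [3]. Koenig and Szymanski [10] proved a superpolynomial lower bound for real-time search that counts visits in place of performing backups. To our knowledge, no lower bound superpolynomial in both the number of states and the optimal costs has been given for a trial of real-time DP.

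## 3 Real-Time DP in Stochastic Optimal Path Problems

We use the notation of ref. [1]. There are $n$ non-goal states and an absorbing, cost-free goal. Each non-goal state $i$ has finitely many actions. Action $u$ incurs the immediate cost $c_i(u)$ and leads to state $j$ with probability $p_{ij}(u)$. We call $p_{ii}(u)$ its *self-transition probability*. There is no discounting. A policy is *proper* if it reaches the goal with probability one from every state. We write $f^*$ for the optimal evaluation function and set

$$Q^f(i,u)=c_i(u)+\sum_j p_{ij}(u)f(j).$$

Throughout we assume that

1. there is a proper policy,
2. $c_i(u)\ge 1$ for all non-goal states $i$ and actions $u$, and
3. the initial function $f_0$ satisfies $0\le f_0\le f^*\le C$.

These conditions imply the hypotheses of the Trial-Based Real-Time DP Theorem.

At step $t$ the controller is in state $s_t$ and performs the backup

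$$f_{t+1}(s_t)=\min_u Q^{f_t}(s_t,u), \tag{1}$$

leaving all other estimates unchanged. It then executes an action that minimizes $Q^f(s_t,\cdot)$. In ref. [1] this action is chosen with $f=f_{t+1}$, whereas in LRTA* and in ref. [4] it is chosen with $f=f_t$. *All our results hold for both conventions.* The controller may even switch between them, and it may break ties by any rule depending on the past.

A *trial* ends when the goal is reached, and its *length* is its number of steps. Backups preserve condition 3, so our upper bounds apply to every trial in a series.

A function $f$ is *consistent* if $f(i)\le \min_u Q^f(i,u)$ for all non-goal states $i$. Backups preserve consistency. Hence no estimate ever decreases when $f_0$ is consistent.

## 4 Upper Bounds

Let $\delta_t=f_{t+1}(s_t)-f_t(s_t)$. In Appendix A we show that

$$1+E_t\big[f_{t+1}(s_{t+1})\big]\le f_t(s_t)+(1+p_t)\,\delta_t . \tag{2}$$

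Here $p_t$ is the self-transition probability of an action attaining the minimum in Equation 1, and $E_t$ is the expectation given the past and the executed action. Summing over time gives the following result.

**Theorem (Short Trials):** Under conditions 1–3, the expected length of a trial is at most $2nC$ in each of these cases:

1. $f_0$ is consistent;
2. at each state, all actions have the same self-transition probability (for example, zero);
3. the backup is modified to store the larger of the old and new estimates.

Outside these cases, Equation 2 can weight an increase in an estimate more heavily than the decrease that later undoes it. An estimate that oscillates can then pay for many steps while making no net progress. The following bound still holds, however small the transition probabilities are.

**Theorem (General Upper Bound):** Under conditions 1–3, the expected length of a trial is at most $(4C)^{2n}$.

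## 5 A Problem with Long Trials

Our main result is that the exponential dependence on $n$ is real.

**Theorem (Long Trials):** Let $k\ge1$ and $M\ge(200k)^3$ be integers. There are a problem, a start state, and an initial function satisfying conditions 1–3 with $n=5k+2$ and $C=M^{12}$, such that the first trial lasts more than $M^{k/2}$ steps with probability at least $1-M^{-k}$. Each state has at most six actions, and each action has at most two successors. Immediate costs are at most $C$, nonzero transition probabilities are at least $M^{-4}$, and $0.99f^*\le f_0\le f^*$.

Taking $M=(200k)^3$ makes all costs polynomial in $n$ and gives a trial of length $2^{\Omega(n\log n)}$. Letting $M$ vary gives the dependence on $C$.

**Corollary:** If $n\ge7$ and $C\ge(40n)^{36}$, the worst-case expected trial length under conditions 1–3 lies between $C^{n/300}$ and $C^{3n}$.

### 5.1 Deficits and Scores

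It is easier to follow the errors than the estimates. Call $d(i)=f^*(i)-f(i)\ge0$ the *deficit* of state $i$, and call $a_i(u)=Q^{f^*}(i,u)-f^*(i)\ge 0$ the *gap* of action $u$. The *score* of $u$ is

$$f^*(i)-Q^f(i,u)=\sum_j p_{ij}(u)\,d(j)-a_i(u).$$

A backup replaces $d(i)$ by the largest score, and the greedy actions are those of largest score.

An action is described completely by its score, since the coefficients give its transition probabilities and the constant term gives its gap. To realize prescribed scores, we choose a function $F$ that is zero at the goal and set

$$c_i(u)=F(i)-\sum_jp_{ij}(u)F(j)+a_i(u). \tag{3}$$

Suppose these costs are at least one and some proper policy uses only actions of gap zero. Then $f^*=F$, because the cost of reaching the goal under any policy is $F$ plus the expected sum of the gaps incurred.

A small example shows how a deficit can be copied. Let state $i$ have two actions leading to $j$. One costs 2 and always succeeds. The other costs 1 and succeeds with probability 1/2, otherwise remaining at $i$. Both are optimal, and their scores are $d(j)$ and $(d(i)+d(j))/2$. If $d(j)>d(i)$, a visit to $i$ gives it the full deficit of $j$. If $d(j)<d(i)$, the controller prefers the unreliable action, and with probability 1/2 it departs with half the difference still stored at $i$. Thus $i$ acquires deficits in full but gives them up only in part.

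### 5.2 The Construction

Set

$$g=M^2,\qquad R=M^3,\qquad q=M^{-4},\qquad \Delta=M^{11},\qquad A_\ell=(\ell+1)\Delta .$$

The states are arranged in levels. Level 0 has two states, $X_0$ and $Y_0$. Each level $\ell=1,\dots,k$ has five states, $X_\ell,X'_\ell,Z_\ell,Y_\ell,Y'_\ell$. The goal is $X_{k+1}$. A lower-case letter denotes the current deficit of the corresponding state, so $x_{k+1}=0$. Table 1 lists the actions.

| State | Action | Score |
|---|---|---|
| $X_\ell$ | up | $x_{\ell+1}$ |
| | lap | $y_\ell-20$ |
| | detour | $z_\ell-20$ |
| | idle | $(1-2q)x_\ell+2q\,x'_\ell-2$ |
| | prime | $(1-q)x_\ell+q\,z_\ell-q(A_\ell+\Delta/2)$ |
| $X'_\ell$ | back | $x_\ell$ |
| $Z_\ell$ | on | $(z_\ell+y_\ell)/2$ |
| | back | $x_\ell-g$ |
| $Y_\ell$ | drain | $(y_\ell+y'_\ell)/2$ |
| | fetch (three actions) | $v-2R$, for $v=x_{\ell-1},\ y_{\ell-1},\ x_{\ell+1}$ |
| | refresh (two actions) | $(y_\ell+v-2R-\Delta)/2$, for $v=x_{\ell-1},\ y_{\ell-1}$ |
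| $Y'_\ell$ | pass | $(1-1/R)\,x_{\ell-1}+y_{\ell-1}/R$ |
| | back | $y_\ell-3$ |
| $X_0$ | up | $x_1$ |
| $Y_0$ | pass | $x_0$ |
| | fetch | $x_1-2R$ |

Table 1: Actions and Their Scores, for $1\le \ell\le k$.

Let $F(X_\ell)=M^{12}/2-\ell$ for $0\le\ell\le k$. At $X'_\ell,Y'_\ell,Y_\ell,Z_\ell$, let $F$ exceed $F(X_\ell)$ by $1,3,5,7$, respectively. Equation 3 then gives these costs:

- *up* costs 1, except that it costs $F(X_k)$ at level $k$;
- *lap* costs 15, *detour* costs 13, *idle* costs $2-2q$, and *prime* costs $q(A_\ell+\Delta/2-7)$;
- *on* and *drain* cost 1, and *back* costs 1, except that it costs $g+7$ at $Z_\ell$;
- *pass* costs $2-5/R$, except that it costs 5 at level 0;
- *fetch* and *refresh* cost more than $R$.

All costs lie in $[1,M^{12}]$. The first action listed for each state has gap zero, and these actions form a proper policy. Hence $f^*=F$.

The trial starts at $Y_k$. The initial deficits are

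$$x_\ell=A_{\ell+1}\ \ (0\le\ell<k),\qquad y_k=A_{k+1},\qquad x_k=y'_k=g,$$

and all others are zero. None exceeds $(k+2)M^{11}$, so $f_0\ge0.99f^*$.

### 5.3 How the Controller Is Detained

We outline the behavior here and prove it in Appendix B.

When the controller follows a deterministic action, the deficit of the state it enters is copied, less the gap, to the state it leaves. Deficits therefore travel backward along its path. Each level circulates one large and one small deficit, so that $x_\ell$ is alternately large and small. A large $x_\ell$ draws the controller up from level $\ell-1$ at once. A small $x_\ell$ lets it circulate below until the small deficit there has worn down to about the same size. One circuit of level $\ell$ can thus contain many circuits of level $\ell-1$.

Each level must repair its two deficits while taking little from the level above. It does so when the large deficit of that level passes through one of its states. If this happens at $X_\ell$, *prime* may copy the deficit to $Z_\ell$, where it is cut down to a fresh small deficit. If it happens at $Y_\ell$, *refresh* uses it to restore the level's own large deficit. The states $X'_\ell$ and $Y'_\ell$ wear away the unwanted copies that self-transitions would otherwise leave behind.

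## 6 Discussion

The hypotheses under which real-time DP was introduced do not guarantee that it reaches the goal in a reasonable time, even once. Nor does an accurate initial function guarantee this. In the problem of Section 5, the uninformed choice $f_0=0$ is consistent and gives trials of expected length at most $2nC$. A choice accurate to one percent gives an exponentially long trial.

The remedy is inexpensive. Many descriptions of LRTA* already store the larger of the old and new estimates (e.g., ref. [5]). Our results show that in stochastic problems this choice changes the worst case from $C^{\Theta(n)}$ to $O(nC)$.

Our example is artificial, and we have not tried to reduce the degree of its polynomials or the distance between the constants in the Corollary. We do not know whether trials can be exponentially long when all immediate costs equal one and $C$ is polynomial in $n$. We also leave open the deterministic case in which a state may be its own successor and the action is chosen after the backup. That is the one case in which the simplest form of real-time DP differs from LRTA* on a deterministic problem.

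## Appendices

## A Proofs of the Upper Bounds

We first prove Equation 2. Let $u_t$ be the executed action, and let $v_t$ attain the minimum in Equation 1. If $u_t$ was chosen using $f_t$, take $v_t=u_t$. With $p_t=p_{s_ts_t}(v_t)$, both conventions give

$$Q^{f_{t+1}}(s_t,u_t)\le Q^{f_{t+1}}(s_t,v_t)=Q^{f_t}(s_t,v_t)+p_t\delta_t\le f_t(s_t)+(1+p_t)\delta_t .$$

The left side is at least $1+E_t[f_{t+1}(s_{t+1})]$. The same calculation holds when the backup stores the larger of the two estimates.

**Proof of the Short Trials Theorem:** Let $\tau$ be the trial length truncated at some fixed time. Summing Equation 2 gives

$$E[\tau]\le f_0(s_0)+E\sum_{t<\tau}(1+p_t)\delta_t .$$

In cases 1 and 3, every $\delta_t$ is nonnegative. In case 2, $p_t$ depends only on $s_t$. In each case the terms belonging to state $i$ sum to at most $2(f^*(i)-f_0(i))$. Hence $E[\tau]\le2nC$, and we let the truncation time tend to infinity. Q.E.D.

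**Proof of the General Upper Bound:** Consider the expected time until either the trial ends or $j+1$ distinct states have been occupied. Let $T_j$ be its supremum over start states, functions satisfying condition 3, and permitted rules for choosing actions. Then $T_0=0$, and $T_n$ bounds the expected trial length.

To bound $T_j$, wait until $j$ distinct states have been occupied, which takes expected time at most $T_{j-1}$. If the trial has not ended, let $V$ be the set of these states. Divide the time until the controller leaves $V$ into phases. A phase ends when every state of $V$ has been backed up during it, or when $V$ is left. Given the past, each phase has expected length at most $T_{j-1}+1$.

Call a step *risky* if its action leaves $V$ with probability more than $1/(2C)$. The expected number of risky steps until $V$ is left is at most $2C$.

Let $\mu_t=\min_{i\in V}f_t(i)$. At a step that is not risky, $E_t[f_{t+1}(s_{t+1})]\ge\mu_{t+1}-1/2$, so Equation 2 gives

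$$\mu_{t+1}+1/2\le f_{t+1}(s_t)+p_t\delta_t .$$

If $\delta_t\le0$, the minimum $\mu_{t+1}$ is therefore attained at a state other than $s_t$, and so $\mu_{t+1}\ge\mu_t$. If $\delta_t>0$, then again $\mu_{t+1}\ge\mu_t$, and the right side is at most $2f_{t+1}(s_t)-\mu_t$. In both cases $f_{t+1}(s_t)\ge\mu_t+1/4$.

Thus every phase, other than the last, that has no risky step raises $\mu$ by at least $1/4$. At most $4C$ such phases can occur in succession. The expected number of phases is then at most $(2C+1)(4C+1)$. Since $C\ge1$,

$$T_j+1\le\big(1+(2C+1)(4C+1)\big)(T_{j-1}+1)\le16C^2\,(T_{j-1}+1).$$

The bound follows by induction. Q.E.D.

## B Proof of the Long Trials Theorem

The trial ends with probability one by the General Upper Bound, and we consider only outcomes in which it does. Call a number *small* if it is at most $R$, and *$\ell$-large* if it lies in $[A_\ell-\Delta/4,\,A_\ell]$. Set

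$$U_\ell=3g(k+1-\ell),\qquad \nu=\lfloor 1/(48kq)\rfloor ,$$

and note that $U_0+3g\le R$. We omit the subscript $\ell$ when the level is clear. Recall that deficits are never negative.

### B.1 Decisions

We use three facts about a step at $X_\ell$, where $\ell\ge1$.

**(F1)** After the step, $x\ge\max(x_{\ell+1},\,y-20,\,z-20)$.

This is immediate from Table 1.

**(F2)** If *up*, *lap*, or *detour* is executed with score $w$, then after the step $(1-2q)x\le w+2$ and $2qx'\le w+2$. If $w$ is small, then $x\le w+3$.

If the action was chosen before the backup, then $x=w$. If it was chosen afterward, then $w$ is at least the new score of *idle*. In either case $w\ge 2qx'-2$. The last assertion uses $2q(R+3)\le1$.

**(F3)** If *prime* is executed, then $x\ge\Delta/2$ after the step.

The score of *prime* minus that of *idle* is

$$q\,(x+z-A_\ell-\Delta/2)+2-2qx'. \tag{4}$$

If this is nonnegative, then $x+z\ge2\Delta$. When $z\ge\Delta$, we apply F1. When $x\ge\Delta$, we note that a backup leaves at least $(1-2q)x-2$.

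A *decision* begins at $X_\ell$ and lasts while the controller remains in $\{X_\ell,X'_\ell,Z_\ell\}$. It *exits* if it ends at $X_{\ell+1}$ and *continues* if it ends at $Y_\ell$. Both $y$ and $\theta=x_{\ell+1}$ are constant during a decision.

**Lemma 1:** Suppose a decision begins with $\theta\le U_\ell$, with $y,z\le U_{\ell-1}+20$, and with $2qx'\le R+2$. Let $z^\circ$ be the initial value of $z$.

(a) At the end, $z\le x+20$ and $2qx'\le R+2$. If the decision exits, then $\theta\le x\le\theta+3$ and $y,z\le\theta+20$. If it continues, then $y-20\le x\le y+2g+20$.

(b) If $x\le A_\ell$ initially and the decision continues, then at the end

$$x\le\max(y,z^\circ)-17,\qquad z\le\max\big(z^\circ-g,\ (z^\circ+y)/2\big).$$

(c) If $x$ is $(\ell+1)$-large initially, then *prime* is executed at each of the first $\nu$ steps, unless an earlier one of these steps has led to $Z$. Suppose that one of them leads to $Z$, that the first execution of *on* (if any) leads to $Y$, and that $\theta<24Mk$. Then the decision continues with $x\ge24Mk$.

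**Proof:** (a) By F1, $y,z\le x+20$ after each step at $X$, and backups at $Z$ preserve this. The assertions about an exit follow from F1, F2, and the greediness of *up*.

If the decision ends with *lap*, then $x\le y-17$ by F2. If it ends with *on*, then

$$x-g\le(z+y)/2\le(x+20+y)/2,$$

so $x\le y+2g+20\le R$. By F3, the last action at $X$ was then *detour*. In both cases the last action at $X$ had a small score, and F2 bounds $x'$.

(b) Initially $x'\le(R+2)/(2q)\le A_\ell$. As long as $z$ is small, backups keep $x,x'\le A_\ell$, and Expression 4 is negative. Hence $Z$ can be entered only by *detour*. This requires $z\ge y$ and leaves $x\le z-17$.

The first backup of such a visit puts $z$ between $y$ and $\max(z-g,(z+y)/2)$, and further backups during the visit do not raise it. So $z$ never increases and remains small. The bound on $x$ now follows from F2. If $z^\circ\le y$, the bound on $z$ is immediate. If $z^\circ>y$, then *lap* cannot be executed before $Z$ is visited, and that visit gives the bound.

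(c) Initially $x\ge A_\ell+3\Delta/4$. Until the controller leaves $X$, and while $x\ge A_\ell+5\Delta/8$, Expression 4 is at least $q\Delta/8-R>0$. The other three scores are small, so *prime* is the only greedy action. Each backup lowers $x$ by at most $2(k+2)q\Delta\le6kq\Delta$, so $\nu$ backups lower it by at most $\Delta/8$. This proves the first assertion.

Under the further hypotheses, consider any return from $Z$ to $X$. The action *on* has not yet been executed, so the visit to $Z$ consisted of one step. Since *back* was greedy, $x\ge g$. There are two cases.

- If $Z$ was entered by *prime*, the backup gave $z\ge\Delta/2-g$, by F3.
- If it was entered by *detour*, then $z\ge x/2$ on entry, by F2. The backup retained at least half of $z$.

In both cases $z\ge g/4$ on return. From the first return onward, *detour* therefore has score at least $g/4-20\ge24Mk>\theta$ at every step at $X$. The first visit to $Z$ occurs with $x\ge\Delta/2$. Hence *up* is never executed, and the final value of $x$ is at least $24Mk$. Q.E.D.

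### B.2 Calls and Rounds

Level $\ell\ge1$ is *at rest* if

$$x,y,z\le U_\ell+20,\qquad z\le x+20,\qquad y'\le R,\qquad 2qx'\le R+2 .$$

Level 0 is at rest if $x_0,y_0\le U_0+20$. Level $\ell$ is *ready* if its deficits arise from a configuration at rest by replacing one of $x_\ell,y_\ell$ with an $(\ell+1)$-large number. The state holding this number is the level's *entrance*.

A *call* of level $\ell$ begins when the controller is at the entrance of level $\ell$, levels $0,\dots,\ell$ are ready, and $\theta=x_{\ell+1}\le U_\ell$. We refer to $\theta$ as the call's *threshold*. The call ends on reaching $X_{\ell+1}$. The whole trial is a call of level $k$ with threshold zero.

The next proof follows the large deficit of each level $\ell\geq 1$ as it moves. We call it the *charge* of level $\ell$. It is initially $A_\ell$, stored at $X_{\ell-1}$, and it is rewritten in Stages 1, 3, and 5 below. The description is valid up to and including the first time that a charge is written that is not large for its level. In Section B.3 we show that this is unlikely to happen early.

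**Lemma 2:** Provided the charges remain large for their levels, a call of level $\ell$ stays in levels $0,\dots,\ell$ until it ends. It ends with level $\ell$ at rest, all lower levels ready, and $\theta\le x_\ell\le\theta+3$.

For $\ell\ge1$, the call consists of an opening decision, omitted if the entrance is $Y_\ell$, and at most $R$ *rounds*, each followed by a decision. Each round contains exactly one call of level $\ell-1$ and lowers the charge of level $\ell$ by at most $5R$.

**Proof:** At level 0, *fetch* has negative score. The controller executes *pass* if it starts at $Y_0$, and then it executes *up*. The assertions follow.

Let $\ell\ge1$, and assume the lemma for level $\ell-1$. A round begins at $Y_\ell$. Its *height* $h$ is the value of $x_\ell$ at that time. We verify below that at the start of each round

$$h\le U_{\ell-1},\qquad z\le h+20,\qquad y'\le R,\qquad 2qx'\le R+2, \tag{5}$$

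the lower levels are ready, and $y$ is either small or $(\ell+1)$-large. A round then has five stages.

*Stage 1.* Let $\lambda$ be the charge, which is stored at the entrance of level $\ell-1$. The *fetch* action leading there has score $w=\lambda-2R$. The other *fetch* actions have negative scores. The scores of *drain* and of the *refresh* action leading elsewhere are at most $(A_{\ell+1}+R)/2<w$. The remaining *refresh* action has score $(y+w-\Delta)/2$. This never exceeds $A_\ell$, and it is less than $w$ whenever $y\le A_\ell$.

The controller therefore moves to the entrance of level $\ell-1$ in one or two steps. It leaves a new charge $y\in[w,A_\ell]$. Unless *refresh* is executed and fails to change the state, this charge is at least

$$(y^\circ+w-\Delta)/2, \tag{6}$$

where $y^\circ$ is the value of $y$ at the start of the round.

*Stage 2.* A call of level $\ell-1$ takes place, with threshold $h$. It returns to $X_\ell$ with level $\ell-1$ at rest and $h\le x_{\ell-1}\le h+3$.

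*Stage 3.* At $X_\ell$, *lap* has score $y-20\ge\Delta$, while *up* and *detour* have small scores. The scores of *idle* and *prime* are at most $(1-q)x+R$. This is less than $y-20$ both when $x=h$ and when $x=y-20$. Hence the charge becomes $x=y-20$, and the controller moves to $Y_\ell$.

*Stage 4.* Now $x_{\ell-1}$, $y_{\ell-1}$, and $x_{\ell+1}$ are small. Whatever the value of $y$, *drain* is the only greedy action at $Y_\ell$. The controller remains in $\{Y_\ell,Y'_\ell\}$ until it executes *pass*, whose score $m$ is constant and satisfies $h-1\le m\le h+4$. At that time $y'=m$ and

$$y\le m+3\le h+7. \tag{7}$$

For a lower bound, let $y'^{\circ}$ be the value of $y'$ at the start of this stage. On the first arrival at $Y'_\ell$ we have $y\ge y'^{\circ}$. If the first *drain* changes the state, we even have $y\ge\Delta/2\ge m$. From then on $y'\ge m$, and each backup of $y$ averages it with $y'$. Thus at the end of the stage

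$$y\ge\min(m,y'^{\circ}),\quad\text{and } y\ge m \text{ if the first drain changes the state.} \tag{8}$$

*Stage 5.* With probability $1-1/R$, *pass* leads to $X_{\ell-1}$. There the comparison made in Stage 3 shows that *up* is executed, and the charge becomes $x_{\ell-1}=x_\ell$.

Otherwise *pass* leads to $Y_{\ell-1}$. There the *fetch* action leading to $X_\ell$ has score $x_\ell-2R>A_{\ell-1}$. Every other score is at most $\max\big(A_{\ell-1},(y_{\ell-1}+A_{\ell-1})/2\big)$, which is smaller both before and after the backup. The charge becomes $y_{\ell-1}=x_\ell-2R$.

In either case level $\ell-1$ is ready again, and the controller is at $X_\ell$ with $x\le A_\ell$. This completes the round, which has lowered the charge by at most $4R+20\le5R$. Parts (a) and (b) of Lemma 1 apply to the decision that follows.

It remains to bound the heights $h_1,h_2,\dots$ and the number of rounds. If the entrance is $Y_\ell$, then $h_1\le U_\ell+20$. If it is $X_\ell$ and the opening decision continues, Lemma 1(a) gives $h_1\le U_\ell+2g+40$.

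Let $y^{(j)}$ and $z^{(j)}$ be the values after round $j$, and let $\Phi_j$ be their maximum. By Equations 5 and 7, $\Phi_j\le h_j+20$. If there is a further round, Lemma 1(b) and Equation 7 give

$$h_{j+1}\le\Phi_j-17,\qquad y^{(j+1)}\le\Phi_j-10,\qquad z^{(j+1)}\le\Phi_j .$$

Applying Lemma 1(b) again gives $z^{(j+2)}\le\Phi_j-5$. Thus $\Phi_j$ is nonincreasing and falls by at least 5 in every two rounds. There are at most $2R/5+2\le R$ rounds, and

$$h_{j+1}\le h_j+3,\qquad h_{j+1}\le h_1+3\le U_{\ell-1}. \tag{9}$$

Together with Lemma 1(a) and $y'=m\le R$, this verifies the conditions at the start of each successive round. Finally, Lemma 1(a) shows that the decision that exits leaves level $\ell$ at rest with $\theta\le x\le\theta+3$. Q.E.D.

### B.3 The Random Outcomes

For $1\le\ell<k$ and $j\ge1$, draw in advance the following independent outcomes for the $j$th call of level $\ell$:

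- when $j\ge2$, the outcome of the $(j-1)$st *pass* at $Y'_{\ell+1}$, which determines the call's entrance (the first entrance is $X_\ell$);
- whether the state changes on the first *refresh*, on each of the first $\nu$ executions of *prime*, on the first *on*, and on the first *drain* at level $\ell$ during the call.

All other transitions use fresh randomness. Each outcome is used at most once, and the controller's choices depend only on the past. The trial therefore has the correct distribution.

Call the pair $(\ell,j)$ *restoring* if the entrance is $Y_\ell$ and the *refresh* outcome is a change of state. For $j\ge2$ this has probability $1/(2R)$.

Call the pair *lucky* if the entrance is $X_\ell$ and the state changes in at least one *prime* outcome, in the *on* outcome, and in the *drain* outcome. Since $q\nu\ge1/(50k)$, we have $1-(1-q)^\nu\ge1/(100k)$. A pair is therefore lucky with probability at least $1/(800k)$. Different pairs are independent.

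Let $N=M^{k/2}$. Let $\mathcal E$ be the event that, for all $1\le\ell<k$ and $1\le j\le N$,

1. one of the pairs $(\ell,j+1),\dots,(\ell,j+M^4)$ is restoring, and
2. at least $\sqrt M$ of the pairs $(\ell,j),\dots,(\ell,j+M-1)$ are lucky.

For given $\ell$ and $j$, the first requirement fails with probability at most $e^{-M/2}$. The expected number of lucky pairs in the second is at least $M/(800k)\ge2\sqrt M$. By the Chernoff bound, a sum of independent indicators with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. So the second requirement fails with probability at most $e^{-M/(6400k)}$.

Because $M\ge(200k)^3$, we have $M/(6400k)\ge6kM^{1/3}\ge6k\ln M$. Hence

$$\Pr(\mathcal E)\ge1-2kNM^{-6k}\ge1-M^{-k}.$$

Suppose now that $\mathcal E$ holds and that the trial ends within $N$ steps. Each level then has at most $N$ calls. We derive a contradiction in three steps.

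*The charges remain large.* Define the *shortfall* of a charge of level $\ell$ to be $A_\ell$ minus its value. It is initially zero and is never negative. Let $W=6M^{10}$. We claim, by induction on time, that the shortfall at level $\ell$ never exceeds $2W(k+1-\ell)$. This suffices because $2Wk\le\Delta/4$.

A call lowers the charge by at most $5R^2\le W$. This proves the claim for level $k$, which is called only once.

At a lower level, consider Stage 1 of the first round of each restoring call. Between successive such stages, and before the first or after the last, the charge falls by at most $5R^2(M^4+1)\le W$. This count includes the loss of $2R$ incurred in forming $w$. In such a stage, $y^\circ$ is an earlier charge of level $\ell+1$. By Expression 6, the new shortfall is at most the average of $A_{\ell+1}-y^\circ$ and $A_\ell-w$. It is therefore at most $2W(k-\ell)+W$, which leaves room for the next loss of $W$. The claim follows, and Lemma 2 describes the whole trial.

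*A lucky call with a low threshold has many low rounds.* Say that a call of level $\ell\ge1$ is *productive* if its threshold satisfies $\theta\le24M(k-\ell)$ and it is either lucky or the call of level $k$.

In a productive call, $h_1\ge24Mk$ and $y^{(1)}\ge h_1-1$. For a lucky call this follows from Lemma 1(c) and Equation 8. For the call of level $k$ it follows from Equation 8 and the initial values $x_k=y'_k=g$.

In round $j\ge2$, the value $y'^\circ$ is the score $m$ of the preceding round. Equations 8 and 9 give

$$y^{(j)}\ge\min(h_j,h_{j-1})-1\ge h_j-4 .$$

Suppose the call has $r$ rounds. By Lemma 1(a), $h_{j+1}\ge h_j-24$ for $j<r$, and $\theta\ge h_r-24$. Hence

$$h_j\le\theta+24(r+1-j).$$

Since $h_1\ge\theta+24M$, we have $r\ge M$. Moreover, each of the last $M$ rounds has height at most $24M(k-\ell+1)$.

*Productive calls multiply.* If $\ell\ge2$, those last $M$ rounds contain $M$ consecutive calls of level $\ell-1$. At least $\sqrt M$ of them are lucky, and so productive. The call of level $k$ is productive. There are therefore at least $M^{(k-1)/2}$ productive calls of level 1, each with at least $M$ rounds. The trial has more than $N$ steps, which is the desired contradiction. Q.E.D.

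**Proof of the Corollary:** The upper bound follows from $(4C)^{2n}\le C^{3n}$.

For the lower bound, take $k=\lfloor(n-2)/5\rfloor\ge n/11$ and $M=\lfloor C^{1/12}\rfloor\ge(200k)^3$. Add unreachable states, each with a unit-cost action to the goal, until there are $n$ non-goal states. The expected trial length is at least

$$(1-M^{-k})M^{k/2}\ge(M-2)^{k/2}\ge C^{k/26}\ge C^{n/300}.$$

Q.E.D.
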